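\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\vd}{vd}
\DeclareMathOperator{\mvd}{\mu vd}
\DeclareMathOperator{\nM}{nM}
\DeclareMathOperator{\codim}{codim}
\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{On the variables realising the surplus of\\ conjunctive normal forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The surplus $\sigma(F)$ of a boolean clause-set $F$ is the minimum, over non-empty sets $V$ of variables, of the number of clauses touched by $V$ minus $|V|$. Kullmann and Zhao proved that a lean clause-set of surplus $k$ has a variable with at most $\nM(k) \approx k + \log_2 k$ occurrences, and that this is sharp. We ask how the bound depends on the number of variables needed to realise the surplus, and give the exact answer. If $F$ is lean and $V$ is an inclusion-minimal set realising the surplus $k$, with $|V| = n$, then some variable of $V$ occurs at most $k+e$ times, where $e \le n$ is maximal with $2^e - e + (2^{e-1}-2)(n-e) \le k$. This is attained for all $k \ge 2$ and $n \ge 1$, and maximising over $n$ gives back $\nM(k)$. For $n > (k+1)/2$ the logarithmic term disappears, and some variable occurs at most $k+2$ times. Moreover, for $n \ge 2$ all but at most $k-2$ variables of $V$ occur exactly $k+2$ times. The proof extends the notion of a clause-set by letting literals be subspaces of a vector space.
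\end{abstract}

\section{Introduction}

A clause-set is \emph{lean} if it has no non-trivial autarky; minimally unsatisfiable clause-sets are the basic examples. Let $\vd_F(v)$ be the number of occurrences of the variable $v$ in $F$, and let $\mvd(F)$ be the minimum of these degrees. The \emph{deficiency} $\delta(F)$ is the number of clauses minus the number of variables. The \emph{surplus} $\sigma(F)$ is the least deficiency of a restriction $F[V]$ to a non-empty set $V$ of variables. The main theorem of Kullmann and Zhao \cite{KZ10} states that
\begin{equation}\label{eq:KZ}
  \sigma(F) + 1 \le \mvd(F) \le \nM(\sigma(F))
\end{equation}
for lean $F$ with at least one variable. Here $\nM(k) \le k+1+\log_2 k$ is the $k$-th positive integer not of the form $2^j-1$. In \cite{KZ14} they show that the upper bound is attained for every value of the surplus.

One can read (\ref{eq:KZ}) as saying that a single variable realises the surplus up to a logarithmic error. \emph{How many variables does it take to realise the surplus exactly, and how is this number related to the error?} Call $V$ a \emph{critical set} of $F$ if it is inclusion-minimal among the non-empty sets with $\delta(F[V]) = \sigma(F)$. Already for surplus $2$ there are lean clause-sets with arbitrarily large critical sets. We show that this is possible only if the degrees are almost as small as they can be, and we determine the whole trade-off. Let
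\[
  K(n,e) := 2^e - e + (2^{e-1}-2)(n-e).
\]
Our main result (Theorem \ref{thm:main}) concerns a critical set $V$ of size $n$ in a lean clause-set of surplus $k$. If $e \ge 2$ and all variables of $V$ have degree at least $k+e$, then
\begin{equation}\label{eq:main}
  \sum_{v \in V} \bigl(\vd_F(v) - k - e\bigr) \le k - K(n,e).
\end{equation}
In particular $k \ge K(n,e)$. The upper bound in (\ref{eq:KZ}) amounts to $k \ge 2^e - e$, the value of $K(n,e)$ for the smallest possible size $n = e$. Every further variable in the critical set thus costs $2^{e-1}-2$ units of surplus. The resulting bound on $\mvd(F)$ is attained by lean clause-sets for all $k \ge 2$ and $n \ge 1$ (Theorem \ref{thm:sharp}). The cases $e=2$ and $e=3$ give the following for lean $F$ of surplus $k$.
\begin{itemize}
\item In a critical set with at least two variables, all but at most $k-2$ variables have degree exactly $k+2$.
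\item Either some variable has degree at most $k+2$, or every critical set has at most $(k+1)/2$ elements.
\end{itemize}

The proof of (\ref{eq:KZ}) splits on one variable. This can leave only small critical sets in both branches, and then the information about $n$ is lost. We split instead on a maximal set $U$ of variables containing exactly $|U|-1$ clauses, and apply induction both to $U$ and to its complement. On the side of $U$ the assignments are falsified many times over, and these multiplicities have to be removed. Deleting clauses is too coarse for that. So we replace the set of clauses by a vector space, from which generic vectors can be factored out.

\paragraph{Related work}
The closest results are those of \cite{KZ10,KZ14}. Critical sets appear there in the definition of the class $\mathcal{MLCR}$, and violations of (\ref{eq:KZ}) yield a polynomial-time autarky reduction \cite[Theorem 10.3]{KZ14}. For minimally unsatisfiable clause-sets, \cite{KZ14} improves the bound by one for infinitely many deficiencies, and \cite{KZ15} gives lower bounds. Expansion of variable sets is also used for parameterised algorithms \cite{Sz04,CGJ12}. We know of no earlier degree bound involving the size of a critical set. For $k = 2$ the degree pattern given by (\ref{eq:main}) is that of the clause-sets classified by Kleine B\"uning \cite{KB00}.

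Several tools have a history. Lemma \ref{lem:tarsi} adapts the matching proof of Tarsi's Lemma \cite{AL86}, and matroids were brought into the subject in \cite{Ku00}. Counting clauses by a submodular function has been considered for approximation algorithms \cite{AGR11}. Our forests are modelled on the hypergraph forests of Lov\'asz \cite{Lo70}, and we use the uncrossing technique of matching theory \cite{LP86}.

\paragraph{Overview}
Section \ref{sec:prelim} fixes notation and introduces subspace systems. Section \ref{sec:numbers} discusses the bounding function. Section \ref{sec:main} proves (\ref{eq:main}), first for $e=2$ and then in general, and derives consequences for autarkies. Section \ref{sec:sharp} constructs the extremal examples, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We mostly follow the notation of \cite{KZ10}. We write $X+x$ for $X \cup \{x\}$ and $X-x$ for $X \sm \{x\}$.

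\subsection{Clause-sets}

For a set $V$ of variables, $\lit(V)$ is the set of literals $v, \ol v$ with $v \in V$. A \textbf{clause} is a finite set of literals without a complementary pair. A \textbf{multi-clause-set} $F$ is a finite multiset of clauses, and a \textbf{clause-set} is one without repetitions. Clauses are always counted with multiplicity. We write $c(F)$ for their number, $\var(F)$ for the set of variables, and $\delta(F) = c(F) - |\var(F)|$. A clause is \textbf{full} over $V$ if its set of variables is $V$. It is \textbf{inside} $U$ if all its variables belong to $U$.

A partial assignment $\varphi$ is identified with the set of literals it makes true. We obtain $\varphi * F$ by deleting the satisfied clauses and then the false literals. The \textbf{restriction} $F[V]$ consists of the non-empty clauses $C \cap \lit(V)$ for $C \in F$. Both operations keep multiplicities.

\subsection{Autarkies and the surplus}

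An \textbf{autarky} is a partial assignment to variables of $F$ which satisfies every clause containing an assigned variable. $F$ is \textbf{lean} if only the empty assignment is an autarky. The autarkies assigning exactly the variables in $V$ are the total satisfying assignments of $F[V]$. So for lean $F$ and $\es \ne V \sse \var(F)$ the restriction $F[V]$ is unsatisfiable.

Whenever we speak of the surplus we assume $\var(F) \ne \es$. Then $\sigma(F)$ is the minimum of $\delta(F[V])$ over $\es \ne V \sse \var(F)$, and the inclusion-minimal minimisers are the \textbf{critical sets} of $F$.

\subsection{Subspace systems}

\begin{defi}
A \textbf{system} $S$ consists of a finite set $V$ of variables, a finite-dimensional real vector space $E$, and a subspace $E(x) \sse E$ for each $x \in \lit(V)$. For $L \sse \lit(V)$ and $W \sse V$ let
\[
  E(L) := \sum_{x \in L} E(x), \qquad E[W] := E(\lit(W)), \qquad E[v] := E[\{v\}].
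\]
A \textbf{solution} is a total assignment $\beta$ with $E(\beta) = E$. If there is none, $S$ is \textbf{unsatisfiable}.
\end{defi}

A multi-clause-set with variables in $V$ is a system on $V$: the clauses form a basis of $E$, and $E(x)$ is spanned by the clauses containing $x$. Its solutions are its satisfying assignments. For any system put
\begin{gather*}
  c(S) := \dim E, \qquad \nu_S(L) := \codim E(\lit(V) \sm L),\\
  i_S(U) := \nu_S(\lit(U)) = \codim E[V \sm U].
\end{gather*}
For multi-clause-sets, $i_S(U)$ counts the clauses inside $U$. We omit the index $S$ when it is clear. The function $\nu$ is monotone, and by the dimension formula it is supermodular:
\[
  \nu(L \cup L') + \nu(L \cap L') \ge \nu(L) + \nu(L').
\]
Let $\delta_S(U) := i_S(U) - |U|$ and $\delta^*(S) := \max_{U \sse V} \delta_S(U)$. The \textbf{weight} of $S$ is
\[
  \omega(S) := c(S) + \sum_{v \in V} i(V-v) = \dim E + \sum_{v \in V} \codim E[v].
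\]
In a multi-clause-set, a clause $C$ contributes $1 + |V| - |C|$ to the weight.

For a subspace $P$, the system $S/P$ has the space $E/P$ and the images of the $E(x)$. For a partial assignment $\varphi$, let $\varphi * S$ be $S/E(\varphi)$, taken on the unassigned variables. This extends the operation on multi-clause-sets and preserves unsatisfiability. For a literal $y$ with variable $v$ we write $y * S$ for $\{y\} * S$, and we have
\begin{equation}\label{eq:assign}
  i_{y*S}(U) = \nu_S(\lit(U) + \ol y) \le i_S(U+v) \qquad (U \sse V - v).
\end{equation}
Finally, $S_U$ is $S/E[V \sm U]$, taken on $U$. It corresponds to the clauses inside $U$, and $i_{S_U}(X) = i_S(X)$ for $X \sse U$.

\begin{lem}\label{lem:tarsi}
Let $S$ be an unsatisfiable system on $V$.
\begin{enumerate}
\item $\delta^*(S) \ge 1$.
\item If $S_U$ has a solution for every $U \subsetneq V$, then $\delta_S(U) < \delta_S(V)$ for every $U \subsetneq V$.
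\end{enumerate}
\end{lem}
\begin{proof}
We use the defect form of Rado's theorem \cite[Section 11.2]{Ox11}. For finite sets $B_v$ of vectors, $v \in V$, the largest independent family taking at most one vector from each $B_v$ has size
\[
  \min_{W \sse V} \Bigl(\operatorname{rank} \bigcup_{v \in W} B_v + |V \sm W|\Bigr).
\]
Let $B_v$ be the union of bases of $E(v)$ and $E(\ol v)$. The minimum is then $c(S) - \delta^*(S)$. If $\delta^*(S) \le 0$, the family is a basis of $E$, and it yields a solution.

For Part 2 suppose that $U \subsetneq V$ maximises $\delta_S$, and let $W = V \sm U$. The system on $W$ with space $E[W]$ and the given subspaces has $i$-values $i_S(U \cup X) - i_S(U) \le |X|$. By Part 1 some assignment to $W$ spans $E[W]$. Together with a solution of $S_U$ it solves $S$, a contradiction.
\end{proof}

\begin{defi}
Let $S$ be a system on $V$ with $i(\es) = 0$. It is a \textbf{forest} if $i(U) \le |U|-1$ for all $\es \ne U \sse V$. It is \textbf{critical} if $V \ne \es$ and this inequality holds for all $\es \ne U \subsetneq V$. A \textbf{tree} of $S$ is a non-empty set $U$ with $i(U) = |U|-1$, and it is \textbf{proper} if $U \ne V$.
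\end{defi}

For a multi-clause-set $G$ with $\var(G) = V$ and for $U \subsetneq V$ we have
\begin{equation}\label{eq:restr}
  \delta(G[V \sm U]) = \delta(G) + |U| - i_G(U).
\end{equation}
Hence, if $V$ is a critical set of $F$, then $F[V]$ is a critical system.

\section{Non-Mersenne numbers with two arguments}\label{sec:numbers}

\begin{defi}
For integers $1 \le e \le n$ let $K(n,e) := 2^e - e + (2^{e-1}-2)(n-e)$. For integers $k, n \ge 1$ let
\[
  \nM(k,n) := k + \max \{\, e \in \{1,\dots,n\} : K(n,e) \le k \,\}.
\]
\end{defi}
Remarks:
\begin{enumerate}
\item We have $K(n,1) = 2-n$, so the maximum exists. The next values are $K(n,2) = 2$, $K(n,3) = 2n-1$ and $K(n,4) = 6n-12$.
\item For $k = 12$ and $n = 1,2,\dots$ the values of $\nM(k,n)$ are $13$, $14$, $15$, $16$, $15$, $15$, and from then on $14$.
\item In the proofs we use the identity
\begin{equation}\label{eq:K}
  n + K(n,e) = (2^{e-1}-1)(n-e+2) + 2.
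\end{equation}
\end{enumerate}

\begin{lem}\label{lem:numbers}
For $k \ge 1$ we have $\max_n \nM(k,n) = \nM(k)$. For $k \ge 2$:
\begin{enumerate}
\item If $n > (k+1)/2$, then $\nM(k,n) = k+2$.
\item If $n \ge 2\log_2(2k)$, then $\log_2(2 + \frac kn) < \nM(k,n) - k \le 2 + \log_2(1 + \frac kn)$.
\end{enumerate}
\end{lem}
\begin{proof}
The non-Mersenne numbers $2^e, \dots, 2^{e+1}-2$ have the indices $2^e-e, \dots, 2^{e+1}-e-2$. So $\nM(k) = k + \max\{e : 2^e - e \le k\}$. The first claim follows, since for $e \ge 2$ the least value of $K(n,e)$ is $K(e,e) = 2^e-e$.

Part 1 holds because $K(n,e) \ge 2^e - e + 2(n-e) \ge 2n-1$ for $e \ge 3$.

For Part 2 let $e = \nM(k,n)-k \ge 2$. From $2^{e-1} \le 2^e-e \le k$ we get $e \le n/2$. Thus $(2^{e-1}-2)n/2 \le k$, which is the upper bound. For $f \ge 3$ we have $K(n,f) \le (2^{f-1}-2)n$, while $K(n,2) \le k$. So $f = 1 + \lfloor \log_2(2+k/n) \rfloor \le n$ fulfils $K(n,f) \le k$, which gives the lower bound.
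\end{proof}

\section{Lean clause-sets and their critical sets}\label{sec:main}

\begin{thm}\label{thm:main}
Let $F$ be a lean multi-clause-set of surplus $k$, and let $V$ be a critical set of $F$ with $|V| = n$. Then some $v \in V$ has $\vd_F(v) \le \nM(k,n)$. More precisely, if $e \ge 2$ is an integer with $\vd_F(v) \ge k+e$ for all $v \in V$, then $e \le n$ and
\[
  \sum_{v \in V} \bigl(\vd_F(v) - k - e\bigr) \le k - K(n,e).
\]
\end{thm}

If $n \ge 2$, then no singleton in $V$ realises the surplus, so all degrees in $V$ are at least $k+2$. The cases $e=2$ and $e=3$ therefore give the following.

\begin{corol}\label{cor:two}
Let $V$ be a critical set with $|V| \ge 2$ in a lean multi-clause-set $F$ of surplus $k$. Then $\sum_{v \in V} (\vd_F(v) - k - 2) \le k-2$, with non-negative summands. So $k \ge 2$, and all but at most $k-2$ variables of $V$ have degree exactly $k+2$.
\end{corol}

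\begin{corol}\label{cor:three}
If $F$ is lean and $\mvd(F) \ge \sigma(F)+3$, then every critical set of $F$ has at most $(\sigma(F)+1)/2$ elements.
\end{corol}

We prove the theorem in the following form.

\begin{thm}\label{thm:weight}
Let $G$ be a critical unsatisfiable multi-clause-set on $V$, with $|V| = n$. Let $2 \le e \le n$, and assume $i(V-v) \le n-e$ for all $v \in V$. Then
\[
  \omega(G) \ge n(n-e) + n + K(n,e).
\]
\end{thm}

To deduce Theorem \ref{thm:main}, take $G = F[V]$. It is critical and unsatisfiable, and it has $n+k$ clauses, where $k \ge 1$ by Lemma \ref{lem:tarsi}. We have $i_G(V-v) = n+k-\vd_F(v)$. So the degree condition says $i_G(V-v) \le n-e$, which forces $e \le n$, and
\begin{equation}\label{eq:weight}
  \omega(G) = n(n-e) + n + k - \sum_{v \in V} \bigl(\vd_F(v) - k - e\bigr).
\end{equation}
This gives the second assertion. For the first, let $k+e$ be the least degree in $V$. Either $e \le 1$, or $2 \le e \le n$ and $K(n,e) \le k$. In both cases $k+e \le \nM(k,n)$.

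\subsection{Forests}

The first lemma finds a literal that behaves like a leaf.

\begin{lem}\label{lem:leaf}
Let $S$ be a system with $n$ variables.
\begin{enumerate}
\item If $S$ is a forest and $n \ge 1$, then $y * S$ is a forest for some literal $y$.
\item If $S$ is critical, $n \ge 2$, and all proper trees have size at most $n/2$, then $y * S$ is critical for some literal $y$.
\end{enumerate}
\end{lem}
\begin{proof}
In Part 2 let ``tree'' mean ``proper tree''; the union of two intersecting trees is then a proper subset of $V$. So in both parts, if trees $H, H'$ intersect, the bound $i(X) \le |X|-1$ is available for $X = H \cap H'$ and $X = H \cup H'$.

For a literal $y$ with variable $v$, let $\mathcal T(y)$ be the family of trees $H \ni v$ with $\nu(\lit(H) - y) = |H|-1$. It contains $\{v\}$. Let $H \in \mathcal T(y)$, and let $H'$ be either a member of $\mathcal T(y)$ or a tree which meets $H$ and avoids $v$. Supermodularity gives
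\[
  \nu(\lit(H \cup H') - y) \ge (|H|-1) + (|H'|-1) - (|H \cap H'|-1) = |H \cup H'| - 1,
\]
so $H \cup H' \in \mathcal T(y)$. Hence $\mathcal T(y)$ has a greatest member $H(y)$, and $H(y)$ contains every tree which meets it and avoids $v$.

Let $I = (H(y) \cap H(\ol y)) - v$. Supermodularity for $\lit(H(y)) - y$ and $\lit(H(\ol y)) - \ol y$ gives
\[
  i(I) \ge |H(y)| + |H(\ol y)| - 2 - (|H(y) \cup H(\ol y)| - 1) = |I|.
\]
Thus $I = \es$, that is, $H(y) \cap H(\ol y) = \{v\}$.

Now choose $y$ with $|H(y)|$ minimal, and suppose $w \in H(y) - v$. One of $H(w), H(\ol w)$ avoids $v$. It meets $H(y)$, so it is contained in $H(y) - v$, contradicting minimality. Therefore $H(y) = \{v\}$. By (\ref{eq:assign}) this means $i_{y*S}(U) \le |U|-1$ for all non-empty $U \sse V-v$, except possibly $U = V-v$ in Part 2. Also $i_{y*S}(\es) \le i(\{v\}) = 0$.
\end{proof}

\begin{corol}\label{cor:span}
The solutions of a forest on $V$, regarded as $0/1$-vectors, affinely span $\RR^V$.
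\end{corol}
\begin{proof}
For $V = \es$ we have $E = 0$, and the empty assignment is a solution. Otherwise take $y$ from Lemma \ref{lem:leaf}. By induction the solutions containing $y$ span an affine hyperplane. By (\ref{eq:assign}) we have $\delta^*(\ol y * S) \le 0$, so by Lemma \ref{lem:tarsi} some solution contains $\ol y$.
\end{proof}

For clause-sets the next lemma says: if a forest is made unsatisfiable by adding clauses, and all added clauses contain all variables of $T$, then $\delta^* \ge |T|$.

\begin{lem}\label{lem:common}
Let $S$ be unsatisfiable, and let $Q$ be a subspace such that $S/Q$ is a forest. Let $T$ be a set of variables with $Q \sse E[w]$ for all $w \in T$. Then $\delta^*(S) \ge |T|$.
\end{lem}
\begin{proof}
We use induction on $n = |V|$. By Lemma \ref{lem:tarsi} we may assume $|T| \ge 2$. Note that
\begin{equation}\label{eq:missT}
  T \not\sse U \quad\text{implies that $S_U = (S/Q)_U$ is a forest.}
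\end{equation}
If $S_U$ is unsatisfiable for some $U \subsetneq V$, then $T \sse U$ by (\ref{eq:missT}), and the induction hypothesis for $S_U$ gives the claim. So assume that all these $S_U$ have solutions.

Choose a literal $y$, with variable $v$, such that $y * (S/Q)$ is a forest. The induction hypothesis for $y * S$ gives $U_1 \sse V - v$ with
\[
  \nu(\lit(U_1) + \ol y) \ge |U_1| + |T - v|.
\]

Suppose $v \notin T$. Then $\delta_S(U_1+v) \ge |T|-1$. If $U_1 + v \ne V$, we are done by Lemma \ref{lem:tarsi}, Part 2. Otherwise $\codim E(y) \ge n-1+|T|$. Here $E(y) \ne 0$, since else $S_{V-v} = \ol y * S$ would be unsatisfiable. So $c(S) \ge n + |T|$.

Suppose $v \in T$. Lemma \ref{lem:tarsi} for $\ol y * S$ gives $U_0 \sse V-v$ with $\nu(\lit(U_0) + y) \ge |U_0|+1$. For $j = 0,1$ we now have $i(U_j+v) \ge |U_j+v|$, and so $T - v \sse U_j$ by (\ref{eq:missT}). Thus $U_0 \cap U_1$ is non-empty. It avoids $v$, so (\ref{eq:missT}) gives $i(U_0 \cap U_1) \le |U_0 \cap U_1| - 1$. By supermodularity
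\[
  i((U_0 \cup U_1) + v) \ge |U_0| + |U_1| + |T| - (|U_0 \cap U_1| - 1) = |(U_0 \cup U_1) + v| + |T|. \qedhere
\]
\end{proof}

\subsection{The special case $e=2$}

For $e = 2$ the condition on $i(V-v)$ in Theorem \ref{thm:weight} follows from criticality. We need this case for arbitrary systems.

\begin{thm}\label{thm:base}
Every critical unsatisfiable system with $n$ variables has weight at least $n^2 - n + 2$.
\end{thm}

The proof is by induction on $n$, and the next two lemmas prepare the induction step. The first removes multiplicities.

\begin{lem}\label{lem:mult}
Assume Theorem \ref{thm:base} for $u \ge 1$ variables. Let $S$ be a system on $U$ with $|U| = u$, and let $Q$ be a subspace such that $S/Q$ is a forest. Call the solutions of $S/Q$ \emph{admissible}. Let $m \ge 2$ and $a_x \ge 0$, for $x \in \lit(U)$, be integers such that
\begin{itemize}
\item $\codim E(\beta) \ge m + \sum_{x \in \beta} a_x$ for all admissible $\beta$;
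\item $i(X) \le |X| + m - 2$ for all $X \subsetneq U$.
\end{itemize}
Then $\omega(S) \ge u^2 - u + 2 + (u+1)(m-1) + \sum_x a_x$.
\end{lem}
\begin{proof}
We describe two steps, both applicable as long as $E(\beta) \ne E$ for all admissible $\beta$. Each begins by choosing $q \in Q$ outside all those finitely many subspaces $E(L)$ which do not contain $Q$. For admissible $\beta$ we have $E(\beta) + Q = E$, and so $q \notin E(\beta)$. When passing to a quotient we replace $Q$ by its image.

\emph{Step A.} Let $T = \{v \in U : q \in E[v]\}$. For $v \in T$ write $q = q_v + q_{\ol v}$ with $q_v \in E(v)$ and $q_{\ol v} \in E(\ol v)$. Let $P$ be spanned by $q$ and the $q_v$ for $v \in T$, and replace $S$ by $S/P$.

For any total assignment $\beta$, modulo $E(\beta)$ we have $q_v \equiv 0$ if $v \in \beta$, and $q_v \equiv q$ otherwise. Hence $E(\beta) + P = E(\beta) + \RR q$. A relation $\lambda q + \sum_{v \in T} \lambda_v q_v = 0$ implies
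\[
  \lambda + \sum_{v \in T,\ \ol v \in \beta} \lambda_v = 0 \quad\text{for all admissible } \beta.
\]
By Corollary \ref{cor:span} all coefficients vanish, so $\dim P = |T|+1$. For each $v \notin T$ the codimension of $E[v]$ drops. So the weight drops by at least $(|T|+1) + (u - |T|) = u+1$. Furthermore $i(X)$ drops unless $Q \sse E[U \sm X]$, and in that case $i(X) = i_{S/Q}(X)$.

\emph{Step B, for a literal $x$ with variable $v$.} If $q \notin E[v]$, replace $E(x)$ by $E(x) + \RR q$. This lowers $\codim E[v]$. Otherwise write $q = q_x + q_{\ol x}$ as above, and replace $S$ by $S/\RR q_{\ol x}$. Some admissible assignment contains $x$, by Corollary \ref{cor:span}. So $q \notin E(x)$ and $q_{\ol x} \ne 0$, and $\dim E$ drops. In both cases the weight drops by at least $1$. The effect on $E(\beta)$ is to add $\RR q$ if $x \in \beta$, and to add nothing otherwise.

Both steps add only vectors of $Q$ to the spaces $E(\beta)$, so the set of admissible assignments is unchanged. Neither increases an $i$-value of $S$ or of $S/Q$, so $S/Q$ remains a forest.

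Perform Step B $a_x$ times for each $x$, and then Step A $m-1$ times. By the first assumption no admissible assignment ever becomes a solution, and the other assignments do not even solve $S/Q$. So the final system is unsatisfiable. By the second assumption it has $i(X) \le \max(|X|-1,0)$ for $X \subsetneq U$, so it is critical. Its weight is therefore at least $u^2-u+2$.
\end{proof}

The second lemma describes splitting on a tree. In a critical system with at least two variables every singleton is a proper tree.

\begin{lem}\label{lem:split}
Let $S$ be critical and unsatisfiable on $V$, with $|V| = n \ge 2$. Let $U$ be an inclusion-maximal proper tree, and put
\[
  W = V \sm U, \quad u = |U|, \quad t = |W|, \quad Z = \sum_{w \in W} \bigl(i(V-w) - (u-1)\bigr).
\]
\begin{enumerate}
\item For every solution $\beta$ of $S_U$, the system $\beta * S$ on $W$ is critical and unsatisfiable, and $i_{\beta * S}(X) \le i(U \cup X) - (u-1)$ for $X \sse W$.
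\item Assume Theorem \ref{thm:base} for $u$ variables. Let $m \ge t+1$ and $a_x \ge 0$, for $x \in \lit(U)$, be integers with $c(\beta * S) \ge m + \sum_{x \in \beta} a_x$ for all solutions $\beta$ of $S_U$. Then
\[
  \omega(S) \ge (u-1)(n-1) + (u+1)m + Z + \sum_x a_x.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $Q = E[W]$, so that $\dim E/Q = u-1$. The space $E(\beta) + E[W \sm X]$ maps onto $E/Q$, and the kernel contains $E[W \sm X]$. This gives the inequality in Part 1, and in particular $i_{\beta*S}(\es) = 0$. For $\es \ne X \subsetneq W$ the set $U \cup X$ is not a tree. So $i(U \cup X) \le u + |X| - 2$ and $i_{\beta*S}(X) \le |X|-1$.

For Part 2 let $S'$ be the system on $U$ with the whole space $E$ and the given subspaces $E(x)$. Then $S'/Q = S_U$ is a forest, and $\codim E(\beta) = c(\beta * S)$. For $X \subsetneq U$ we have $i_{S'}(X) = i_S(X \cup W) \le |X| + t - 1$. So Lemma \ref{lem:mult} applies to $S'$. The claim follows from $\omega(S) = \omega(S') + Z + t(u-1)$.
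\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:base}]
For $n = 1$ Lemma \ref{lem:tarsi} gives $c(S) \ge 2$. Let $n \ge 2$.

First suppose that some proper tree has size greater than $n/2$. Take a maximal such tree $U$, and use the notation of Lemma \ref{lem:split}. For every solution $\beta$ of $S_U$, Part 1 and induction give
\[
  c(\beta * S) + Z \ge \omega(\beta * S) \ge t^2 - t + 2.
\]
Put $m = t^2 - t + 2 - Z$. If $t = 1$, then $Z = 0$ and $m = t+1$. If $t \ge 2$, then no $V - w$ with $w \in W$ is a tree, so $Z \le t(t-2)$ and $m \ge t+2$. Part 2, with all $a_x = 0$, yields
\begin{align*}
  \omega(S) &\ge (u-1)(n-1) + um + t^2 - t + 2\\
  &= n^2 - n + 2 + u(m-t-1) - (t-1).
\end{align*}
Since $u > t$, this suffices in both cases.

Otherwise Lemma \ref{lem:leaf} gives a literal $y$, with variable $v$, such that $y * S$ is critical. Let $S_0 = \ol y * S$, and let $Q$ be the image of $E(y)$ in $S_0$. Then $S_0/Q = S_{V-v}$ is a forest. Let
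\[
  T = \{w \in V-v : E(y) \sse E[w]\}.
\]
Lemmas \ref{lem:tarsi} and \ref{lem:common} give $\delta^*(S_0) \ge \max(1,|T|)$. By (\ref{eq:assign}) we have $\delta_{S_0}(X) \le 0$ for $X \subsetneq V-v$. Hence $\codim E(\ol y) \ge n-1+|T|$, and
\[
  \dim E + \codim E[v] \ge \codim E(y) + \codim E(\ol y) \ge c(y * S) + n - 1 + |T|.
\]
For each of the $n-1-|T|$ variables $w \ne v$ outside $T$, the codimension of $E[w]$ drops on passing to $y * S$. By induction
\[
  \omega(S) \ge \omega(y * S) + 2(n-1) \ge n^2 - n + 2. \qedhere
\]
\end{proof}

\subsection{Proof of the general case}

We prove Theorem \ref{thm:weight} by induction on $n$, for all $e$ simultaneously. The case $e=2$ is Theorem \ref{thm:base}, so let $e \ge 3$.

\paragraph{Binary clauses for $e = 3$}
For $e=3$ the claim is $\omega(G) \ge n^2-1$. Suppose that $G$ contains a clause $\{x,x'\}$, with variables $v,v'$. This clause avoids a third variable, so $n - 3 \ge 1$. Put $V'' = V \sm \{v,v'\}$. We deal here with the case that $V''$ is not a tree, that is, $i(V'') \le n-4$.

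Obtain $G'$ on $V - v'$ by substituting $\ol x$ for $x'$ and $x$ for $\ol{x'}$, and deleting tautologies. Let $G'' = \{x,x'\} * G$, on $V''$. Both are unsatisfiable, and both have lost the clause $\{x,x'\}$.

We have $i_{G'}(X) = i(X)$ if $v \notin X$, and $i_{G'}(X) \le i(X+v') - 1$ if $v \in X$. So $G'$ is critical, and each of its variables is avoided by at most $n-4$ clauses. By induction $\omega(G') \ge (n-1)^2 - 1$.

Similarly $i_{G''}(X) \le i(X+v+v') - 1 \le |X|$ for $X \subsetneq V''$, and each variable of $V''$ is avoided by at most $n-4$ clauses of $G''$. Lemma \ref{lem:tarsi} gives $c(G'') \ge n-1$. In case of equality all degrees in $G''$ would be at least $3$, and by the same lemma $G''$ would be minimally unsatisfiable, of deficiency $1$. But every such clause-set with at least one variable has a variable of degree $2$ (see \cite{DDK98}, or apply (\ref{eq:KZ})). Hence $c(G'') \ge n$.

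Compare the contributions of a clause to $\omega(G)$ and to $\omega(G')$. None increases, and $\{x,x'\}$ loses $n-1$. A clause which survives in $G''$ contains neither $x$ nor $x'$. Either it contains both $\ol x$ and $\ol{x'}$ and is deleted in $G'$, or it keeps its length while the number of variables drops. So it loses at least $1$. Altogether
\[
  \omega(G) \ge (n-1)^2 - 1 + (n-1) + n = n^2 - 1.
\]

\paragraph{Splitting on a maximal tree}
In all remaining cases choose a maximal proper tree $U$. If $e = 3$ and $G$ has a binary clause, we take $U = V''$, which is now a tree. It is maximal, since no set $V-w$ is a tree.

Use the notation of Lemma \ref{lem:split}, and put $h = t-e+1$ and $p = 2^{e-2}$. For $w \in W$ we have
\[
  0 \le i(V-w) - (u-1) \le h.
\]
So $t \ge e-1 \ge 2$, and $s := th - Z \ge 0$. For each solution $\beta$ of $G_U$, Lemma \ref{lem:split} shows that $\beta * G$ fulfils the assumptions of the theorem with parameters $t$ and $e-1$. By induction and (\ref{eq:K}),
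\begin{equation}\label{eq:ind}
  \omega(\beta * G) \ge th + M, \qquad\text{where } M = (p-1)(h+2) + 2.
\end{equation}

For a clause $C$ let $d(C)$ be the number of variables of $W$ missing from $C$. Then $Z$ is the sum of $d(C)$ over the clauses not inside $U$. In each clause $C$ with variables in both $U$ and $W$ choose a literal $x_C \in \lit(U)$. Let $a_x$ be the sum of $d(C)$ over the clauses with $x_C = x$, and let $a = \sum_x a_x$. Then
\begin{equation}\label{eq:as}
  a + s = th - \sum_{C \text{ inside } W} d(C).
\end{equation}
A solution $\beta$ of $G_U$ satisfies all clauses inside $U$ and all clauses with $x_C \in \beta$. So $\omega(\beta * G) \le c(\beta * G) + Z - \sum_{x \in \beta} a_x$, and (\ref{eq:ind}) gives
\[
  c(\beta * G) \ge M + s + \sum_{x \in \beta} a_x.
\]
Since $M \ge h + 2p \ge h + e = t+1$, Lemma \ref{lem:split}, Part 2, applies with $m = M+s$:
\[
  \omega(G) \ge (u-1)(n-1) + (u+1)M + th + a + us.
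\]
As $n - e = h+u-1$, the required bound is $n(h+u-1) + (2p-1)(h+u+1) + 2$. Subtracting it from the right-hand side leaves
\[
  h\bigl(p(u-1) - 2u\bigr) + a + us.
\]
This is non-negative if $h = 0$, and also if $u \ge 2$ and $e \ge 4$. In the other cases $h \ge 1$, and $u = 1$ or $e = 3$. The first summand is then $-2h$, so it suffices to show $a+s \ge 2h$. We use (\ref{eq:as}).
\begin{itemize}
\item Let $u=1$. There are at most $n-e = h$ clauses inside $W$. By criticality each has length at least $2$. Thus $a+s \ge th - h(t-2) = 2h$.
\item Let $e = 3$. Then $t = h+2 \ge 3$, so by the choice of $U$ there is no binary clause. There are at most $t-1$ clauses inside $W$, each of length at least $3$. Thus $a+s \ge t(t-2) - (t-1)(t-3) = 2h+1$.
\end{itemize}
This proves Theorem \ref{thm:weight}, and with it Theorem \ref{thm:main}. \qed

\subsection{On autarkies}

Without leanness, the amount by which (\ref{eq:main}) fails is a lower bound on the number of autarkies.

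\begin{corol}\label{cor:aut}
Let $V$ be a critical set of size $n$ in an arbitrary multi-clause-set $F$ of surplus $k$. Let $e \ge 2$ be an integer with $\vd_F(v) \ge k+e$ for all $v \in V$. Then the number of autarkies of $F$ assigning exactly the variables of $V$ is at least
\[
  K(n,e) - k + \sum_{v \in V} \bigl(\vd_F(v) - k - e\bigr).
\]
\end{corol}
\begin{proof}
Let $N$ be this number. Add to $F[V]$ the $N$ full clauses excluding its solutions. The result is unsatisfiable, the weight grows by $N$, and $i(U)$ is unchanged for $U \subsetneq V$. Apply Theorem \ref{thm:weight} and (\ref{eq:weight}).
\end{proof}

The surplus is computable in polynomial time by matching techniques \cite[Section 1.3]{LP86}, and hence so is a critical set. Start with $V = \var(F)$, and delete variables as long as $V$ stays non-empty and $\sigma(F[V]) = \sigma(F)$. If the bound of Corollary \ref{cor:aut} is positive, all clauses touched by $V$ can be removed without affecting satisfiability. This strengthens the polynomial-time reduction of \cite{KZ14}. As there, the argument identifies the clauses to be removed but does not construct the autarky.

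\section{On the sharpness of the bound}\label{sec:sharp}

\begin{lem}\label{lem:examples}
For all $2 \le e \le n$ there is a critical, minimally unsatisfiable clause-set with $n$ variables and deficiency $K(n,e)$ in which every variable has degree $K(n,e)+e$.
\end{lem}
\begin{proof}
Let $P_r$ consist of the clauses $\{x_j, \ol{x_{j+1}}\}$ for $1 \le j < r$. Its solutions on $x_1,\dots,x_r$ are $\alpha_0, \dots, \alpha_r$, where $\alpha_j$ makes exactly $x_1,\dots,x_j$ true.

For $e=2$ take the clause-set from \cite{KB00}, consisting of $P_n$ and the clauses $\{x_n, \ol{x_1}\}$, $\{x_1,\dots,x_n\}$ and $\{\ol{x_1},\dots,\ol{x_n}\}$. It is critical and unsatisfiable, with deficiency $2$ and all degrees equal to $4$.

For $e \ge 3$ let $r = n-e+1$, and let $Y$ be a set of $e-1$ further variables. For $0 \le j \le r$ and each total assignment $\gamma$ to $Y$, add to $P_r$ the full clause $C(j,\gamma)$ falsified by $\alpha_j \cup \gamma$. The result is unsatisfiable. \emph{Merging at $(j,\gamma)$} means replacing $C(j-1,\gamma)$ and $C(j,\gamma)$ by their resolvent, which misses only $x_j$. This preserves unsatisfiability.

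If $r = 1$, we do not merge. If $r \ge 2$, fix four different assignments $\gamma_1,\dots,\gamma_4$. For $1 \le j \le r$ merge at $(j,\gamma_1)$ if $j$ is odd, and at $(j,\gamma_2)$ if $j$ is even. For $1 < j < r$ merge in the same way with $\gamma_3$ and $\gamma_4$. These $2r-2$ merges use disjoint pairs of clauses. The number of clauses is now
\[
  (r-1) + 2^{e-1}(r+1) - (2r-2) = (2^{e-1}-1)(r+1) + 2 = n + K(n,e).
\]
Each $x_j$ is missing from as many resolvents as it has occurrences in $P_r$. So every variable is avoided by exactly $r-1 = n-e$ clauses. This gives the degrees, and also the criticality condition for sets of size $n-1$. Smaller sets contain only clauses of $P_r$, which is a forest.

Removing a clause from any of these examples preserves criticality and the bounds on $i(V-v)$, and leaves a weight below that of Theorem \ref{thm:weight}. So the result is satisfiable.
\end{proof}

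\begin{thm}\label{thm:sharp}
For all $k \ge 2$ and $n \ge 1$ there is a lean clause-set $F$ with $\sigma(F) = k$ and $\mvd(F) = \nM(k,n)$ whose only critical set has size $n$. If $k = K(n,e)$ for some $2 \le e \le n$, then $F$ can be chosen minimally unsatisfiable, with $n$ variables.
\end{thm}
\begin{proof}
Put $e = \nM(k,n) - k$. If $n \ge 2$, then $e \ge 2$, and we start with the clause-set from Lemma \ref{lem:examples}. If $n=1$, we start with $\{\{v\},\{\ol v\}\}$. Add copies of a full clause until the deficiency is $k$. We obtain a critical unsatisfiable multi-clause-set $G$ on a set $V$ of size $n$, with all degrees equal to $k+e$. It is lean: a non-trivial autarky would leave only clauses inside a proper subset of $V$, and these are satisfiable by Lemma \ref{lem:tarsi}.

To remove repetitions, take a set $Y$ of new variables with $2^{|Y|} \ge n+k$. Extend the clauses of $G$ by pairwise different full clauses over $Y$, and add all $2^{|Y|}$ full clauses over $Y$. The result is an unsatisfiable clause-set $F$ with $F[V] = G$, in which every variable of $Y$ occurs in every clause. Hence no autarky assigns a variable of $Y$, and $F$ is lean. Also $\mvd(F) = k+e$. Every set $X$ meeting $Y$ has $\delta(F[X]) \ge k + 2^{|Y|} - |Y| > k$. By (\ref{eq:restr}) the surplus is $k$, and only $V$ realises it.

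For the last assertion take the clause-set of Lemma \ref{lem:examples} itself. Its least degree is $k+e$, and $k + e = \nM(k,n)$ because $K(n,e)$ is strictly increasing in $e$: we have $K(n,e+1) - K(n,e) = 2^{e-1}(n-e) + 1$.
\end{proof}

Remarks:
\begin{enumerate}
\item For $k=1$ only $n=1$ is possible, by Corollary \ref{cor:two}. The examples with $e=3$ show that Corollary \ref{cor:three} is sharp for every odd surplus $k \ge 5$.
\item The number $k-2$ of exceptions in Corollary \ref{cor:two} is attained for all $2 \le k \le n$. Put $r = n-k+1$. Add to $P_n$ the clause $\{\ol{x_1}, x_{r+1},\dots,x_n\}$ and the $k$ full clauses excluding $\alpha_0, \alpha_{r+1},\dots,\alpha_n$. The result is unsatisfiable, of deficiency $k$. It is critical, since a proper set $U$ containing $x_1$ and $x_n$ has at most $|U|-2$ clauses of $P_n$ inside it. The $k-2$ variables $x_{r+1},\dots,x_{n-1}$ have degree $k+3$.
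\item Inclusion-minimality of $V$ cannot be dropped. Start with all $2^e$ full clauses over $e$ variables. Repeatedly take a new variable $z$, add $\ol z$ to all clauses, and add the clause $\{z\}$. The clause-set stays minimally unsatisfiable, and its least degree stays $2^e$. By (\ref{eq:restr}) the growing set of all variables keeps realising the surplus $2^e-e$.
\end{enumerate}

\section{Conclusion and open problems}\label{sec:open}

For $k \ge 2$, the largest minimum degree of a lean clause-set with surplus $k$ and a critical set of size $n$ is exactly $\nM(k,n)$. By Lemma \ref{lem:numbers}, for $n \ge 2\log_2(2k)$ the term $\log_2 k$ of the non-Mersenne bound becomes $\log_2(2+k/n) + O(1)$. Some questions remain.
\begin{enumerate}
\item Classify the cases of equality in Theorem \ref{thm:weight}.
\item For minimally unsatisfiable clause-sets we have shown sharpness when $k = K(n,e)$. For which other pairs $(k,n)$ do they attain $\nM(k,n)$?
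\item How well is the surplus $k$ of a lean clause-set approximated by $\delta(F[V])$ with $1 \le |V| \le j$? For $j=1$ the worst error is $\nM(k)-k-1$. For $j \ge (k+1)/2$ it is at most $1$, by Corollary \ref{cor:three}. What happens in between?
\end{enumerate}

\end{document}
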